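# Minimax Rates for Conditional Risk Minimization with Martingales

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast one can learn from *conditionally identically distributed* data, i.e. from a process whose next-step distributions form a martingale. We consider binary classification and the excess conditional risk averaged over $n$ steps. If the hypothesis class has infinite Littlestone dimension, the minimax value is $1/2$ for every $n$. If this dimension is finite and the VC dimension is $V\ge1$, the value is $(V/n)^{1/3}$ for all large $n$, up to universal constants, for learners that may predict outside the class. Estimating the conditional risk of such a class is harder and has rate $n^{-1/4}$. Learners that deterministically select a member of the class can need exponentially more data. Over classes of $N$ classifiers their worst-case rate is $\min\{1,(\log N/n)^{1/3}+N/n\}$, and the last term disappears with randomization.

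## 1 Introduction

Most guarantees in learning theory assume that the past and the future are interchangeable. A weaker requirement is that, given the observations so far, all future observations have the same distribution. Such a process is called *conditionally identically distributed* (c.i.d.). Its predictive distribution may change at every step, but only as a martingale.

Zimin and Lampert [2017] use martingales as their main example of processes with convergent discrepancies. They assume finite sequential complexity and uniform convergence of the martingale, and conclude that empirical risk minimization (ERM) is consistent for the conditional risk. No rate is given. For exchangeable sequences, the best known special case, the VC rate $\sqrt{V/n}$ is available. We ask how much of this guarantee follows from the martingale property alone.

For binary classification, the answer involves both classical dimensions. The Littlestone dimension decides whether there is any uniform rate for the time-averaged excess risk. When there is one, the VC dimension determines it for large $n$, and the exponent is $1/3$.

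Two features of the ERM approach turn out to be costly. The first is that it estimates the risk, which cannot be done faster than $n^{-1/4}$. The second is that it commits to a single hypothesis. We show that on a finite space *any* function of the sample can be made the entire future of a c.i.d. sequence. In particular, the future can be a point on which the learner's choices fail. This gives an exponential gap between deterministic and randomized selection from a class, although the data come from a fixed process.

## 2 Related work

C.i.d. sequences go back to [Kallenberg, 1988] and were developed in [Berti et al., 2004]. They underlie the martingale posteriors of [Fong et al., 2023]. Their theory consists mainly of limit theorems for a fixed process, see [Berti and Rigo, 2016] and, for a recent extension, [Battiston and Cappello, 2026]. Learning from exchangeable data was studied in [Pestov, 2010]. We are not aware of minimax results for the conditional risk of c.i.d. data.

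For general processes, [Kuznetsov and Mohri, 2015] bound the conditional risk by a sequential complexity plus a discrepancy term. [Dawid and Tewari, 2020] show that the Littlestone dimension characterizes learnability under arbitrary processes. Better online guarantees are known when the inputs are i.i.d. [Wu and Szpankowski, 2026] or come from a restricted family of distributions [Blanchard and Kpotufe, 2025]. The martingale property restricts no individual conditional distribution, so these results do not cover it.

Our learner restarts an online algorithm, as in [Besbes et al., 2015]. Their analysis gives average regret $(B/n)^{1/3}$ when the risk has total variation $B$. A bounded martingale can have variation of order $\sqrt n$ [Mertens and Zamir, 1977], which would give only $n^{-1/6}$. We use instead that the expected *optimal* risk is monotone.

Several tools are borrowed. We use online chaining [Gaillard and Gerchinovitz, 2015] with the Prod update [Cesa-Bianchi et al., 2007], and greedy rounding as in [Tijdeman, 1980]. Lemma 2 follows the duality between martingale type and cotype [Pisier, 1975]. The stationary distributions in Lemma 4 resemble those in the swap regret reduction of [Blum and Mansour, 2007].

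## 3 Learning from martingales

### 3.1 The minimax problem

We observe $\mathbf z_t=(\mathbf x_t,\mathbf y_t)$ in $\mathcal Z=\mathcal X\times\{0,1\}$. For $t\ge0$, let $\mu_t$ be the conditional distribution of $\mathbf z_{t+1}$ given $\mathbf z_{1:t}$. A *predictor* is a function $g:\mathcal X\to[0,1]$, read as the probability of answering 1. Its loss is $\ell(g,(x,y))=|g(x)-y|$, and its conditional risk is $R_t(g)=\int\ell(g,z)\,\mu_t(dz)$.

We fix a class $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ with at least two elements and VC dimension $V$. Its Littlestone dimension $L$ is the largest depth of a complete binary tree of inputs in which every path is labeled consistently by some hypothesis. In this setting, $L<\infty$ is the standing complexity assumption of Zimin and Lampert.

The letters $c,C$ denote positive universal constants, and $O_L$ hides factors depending only on $L$. Suprema and near-optimal selections are assumed measurable, which is automatic for countable $\mathcal X$.

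**Definition 1 (Martingales).** A process is *c.i.d.* if, for all $0\le s\le t$, the conditional distribution of $\mathbf z_{t+1}$ given $\mathbf z_{1:s}$ is $\mu_s$. Equivalently, $\mu_t(A)$ is a martingale for every event $A$. A process is an *$\mathcal H$-martingale* if $R_t(h)$ is a martingale for every $h\in\mathcal H$.

The second, weaker notion is the one used by Zimin and Lampert.

**Example.** *Let $\mathcal X$ be a single point and let $p_t$ be the conditional probability of label 1. The process is c.i.d. whenever $p_{t+1}=p_t+a_t(\mathbf y_{t+1}-p_t)$, with $a_t$ depending on the past. The Pólya urn has $a_t=1/(t+3)$, but $a_t$ may also be large or negative. Suppose $p_t=1/2$ for $t<n$ and $a_{n-1}=\pm1$, with the sign unknown. Then every learner has worst-case excess risk at least $1/2$ at step $n$.*

So no uniform guarantee can hold at a prescribed step, and we average over time.

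**Definition 2 (Minimax excess risk).** Let
$$
\mathcal E_n=\inf_{\text{learners}}\ \sup_{\text{c.i.d. processes}}\ \frac1n\sum_{t=0}^{n-1}\mathbb E\Big[R_t(g_t)-\inf_{h\in\mathcal H}R_t(h)\Big],\tag{1}
$$
where the learner knows $n$ and computes $g_t$ from $\mathbf z_{1:t}$. We write $\mathcal E_n^{\rm mix}$ if $g_t$ must be a distribution over $\mathcal H$, with the loss averaged over it. We write $\mathcal E_n^{\rm det}$ if $g_t$ must be an element of $\mathcal H$ determined by the data.

ERM with any data-dependent weights and deterministic tie-breaking is of the last kind.

### 3.2 Reduction to a single test point

Let $\beta_t=\mathbb E\inf_{h\in\mathcal H}R_t(h)$.

**Lemma 1.** *For a c.i.d. process, $s\le t$, and a predictor $g$ computed from $\mathbf z_{1:s}$, we have $\mathbb ER_s(g)=\mathbb ER_t(g)=\mathbb E\ell(g,\mathbf z_{t+1})$. Consequently, $\beta_t$ is non-increasing, and every learner satisfies*
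$$
\sum_{t<n}\mathbb ER_t(g_t)=\mathbb E\sum_{t<n}\ell(g_t,\mathbf z_{n+1}).\tag{2}
$$

The first claim follows by conditioning on $\mathbf z_{1:s}$. Applying it to a near-minimizer of $R_s$ gives $\beta_t\le\beta_s$, and applying it to each $g_t$ gives (2). For $\mathcal H$-martingales the lemma holds for members of $\mathcal H$ and their mixtures.

Identity (2) says that all decisions of the learner are tested on one common point. This lets the learner compensate for one decision by another. It also lets the process attack all decisions at once.

## 4 Our contribution

We first treat unrestricted learners, then learners that select from the class, and finally estimation of the risk. The proofs are in the supplementary material.

### 4.1 Unrestricted case

**Theorem 1.**

*(a) If $L=\infty$, then $\mathcal E_n=1/2$ for every $n$. The lower bound holds even when one hypothesis makes no errors.*

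*(b) If $L<\infty$, then for every $n$,*
$$
c\min\{1,(V/n)^{1/3}\}\le\mathcal E_n\le C(L/n)^{1/3}.
$$

*(c) If $L<\infty$, there is $n_0(L)$ such that for all $n\ge n_0(L)$,*
$$
c\,(V/n)^{1/3}\le\mathcal E_n\le C\,(V/n)^{1/3}.
$$

Thus thresholds on the line, which have $V=1$, admit no uniform rate. Some dependence of $n_0$ on $L$ is necessary, because the proof of (a) gives $\mathcal E_n\ge1/4$ whenever $L\ge(2n)^n$.

**Example.** *Uniform weights give no rate even for a single bit. Let $p_t=0.6$ up to time $n/2$, and then make one update with $a_t=-1/2$. With probability $0.6$ the process moves to $p_t=0.4$. ERM then keeps predicting 1 for almost all of the remaining time.*

### 4.2 Deterministic case

In this subsection $\mathcal Z$ is any finite set, $|\mathcal H|=N$, and $\ell:\mathcal H\times\mathcal Z\to[0,1]$ is arbitrary. The cost of determinism is governed by how well a mixture can be replaced by a short list.

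**Definition 3 (Sparsification error).** With $q$ ranging over distributions on $\mathcal H$, let
$$
\kappa_m=\max_q\ \min_{h_1,\dots,h_m\in\mathcal H}\ \max_{z\in\mathcal Z}\Big[\frac1m\sum_{i=1}^m\ell(h_i,z)-\ell(q,z)\Big].
$$

**Theorem 2.** *For all $n,m\ge1$,*
$$
\max\{\mathcal E_n^{\rm mix},\kappa_n\}\le\mathcal E_n^{\rm det}\le\min\Big\{\mathcal E_n^{\rm mix}+\frac Nn,\ \ \mathcal E_m^{\rm mix}+\kappa_m+\frac{4m}n\Big\}.
$$

For every such problem, a deterministic learner therefore needs enough steps both to learn a mixture and to sparsify one. Conversely, if $m$ steps suffice for both tasks at accuracy $\varepsilon/3$, then $12m/\varepsilon$ steps suffice for deterministic learning at accuracy $\varepsilon$.

**Corollary 1.** *For $N\ge2$ hypotheses,*
$$
\mathcal E_n^{\rm mix}\le C\min\Big\{1,\Big(\frac{\log N}n\Big)^{1/3}\Big\},\qquad
\mathcal E_n^{\rm det}\le C\min\Big\{1,\Big(\frac{\log N}n\Big)^{1/3}+\frac Nn\Big\}.
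$$
*Both bounds are tight up to constants for the classifiers $h_i(x)=x_i$ on $\mathcal X=\{0,1\}^N$. For this class, moreover, $\mathcal E_n^{\rm det}\ge1-n/N$.*

For this class, every weighted ERM rule with deterministic tie-breaking has worst-case excess risk close to 1 when $n\ll N$. A randomized learner needs only $O(\log N)$ steps for any fixed accuracy.

Determinism is cheap if the learner may leave the class. The binary predictors $\lfloor\sum_{s\le t}g_s\rfloor-\lfloor\sum_{s<t}g_s\rfloor$ have the same sum as the $g_t$ up to 1, at every input. By (2), they lose at most $1/n$.

### 4.3 Estimating the risk

We return to binary classification.

**Theorem 3.** *Let $L<\infty$.*

*(a) For every $\mathcal H$-martingale, $R_t$ converges in probability, uniformly over $\mathcal H$.*

*(b) Let $\hat R_t$ be the average of the last $\lceil\sqrt n\rceil$ losses, and zero while fewer are available. For every $\mathcal H$-martingale,*
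$$
\frac1n\sum_{t<n}\mathbb E\sup_{h\in\mathcal H}|\hat R_t(h)-R_t(h)|=O_L(n^{-1/4}).\tag{3}
$$

*(c) For every estimator and every $n\ge2$, some c.i.d. process makes the left side of (3) at least $cn^{-1/4}$.*

By (a), the uniform convergence assumption in Corollary 2 of [Zimin and Lampert, 2017] is redundant for binary classification. By (c), bounding the excess risk by the uniform deviation of an estimator cannot give the optimal rate, whatever the weights.

Theorems 1(a), 1(b) and 2 and Corollary 1 also hold, with the same proofs, if the supremum in (1) is over $\mathcal H$-martingales. Our proof of Theorem 1(c) uses the c.i.d. property in full.

## 5 Controlling pairwise discrepancies

For a class $\mathcal F$ of $\{0,1\}$-valued functions on $\mathcal Z$, write $\|\mu-\nu\|_{\mathcal F}=\sup_{f\in\mathcal F}|\mu f-\nu f|$. When $\mathcal F$ is the loss class, $\|\mu_s-\mu_t\|_{\mathcal F}$ is the pairwise discrepancy $d_{s,t}$ of Zimin and Lampert. Any one discrepancy of a martingale can be large, but consecutive ones share a budget.

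**Lemma 2.** *Let $\mathcal F$ have Littlestone dimension at most $L$, and let $\mu_tf$ be a martingale for each $f\in\mathcal F$. For any times $t_0\le\dots\le t_K$,*
$$
\sum_{k=1}^K\mathbb E\|\mu_{t_k}-\mu_{t_{k-1}}\|_{\mathcal F}=O_L(\sqrt K).\tag{4}
$$
*Let $\hat\mu_t$ be the empirical distribution of the last $m$ observations at time $t$. If all gaps $t_k-t_{k-1}$ are at least $m$, then*
$$
\sum_{k=1}^K\mathbb E\|\hat\mu_{t_k}-\mu_{t_k}\|_{\mathcal F}=O_L\big(K/\sqrt m+\sqrt K\big).\tag{5}
$$

The accuracy in (5) is too low for choosing a hypothesis. It does suffice for learning which hypotheses are close to each other. The learner of Theorem 1(c) uses one block of data to build nets of $\mathcal H$, and runs an online algorithm over these nets in the next block. The Littlestone dimension then enters only at the finest scale.

## 6 Constructing hard processes

We give two constructions with no exchangeable counterpart.

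**Increasing sequences.** A c.i.d. sequence can set a new record at every step for a long time.

**Lemma 3.** *For integers $n\ge1$ and $b\ge2$, there is a c.i.d. sequence $D_t$ in $\{0,\dots,b^n-1\}$ with $\mathbb P[D_1<\dots<D_n]\ge1-n/b$.*

*Proof.* Draw independent uniform base-$b$ digits $a_1,\dots,a_n$. For $t\le n$, let $D_t$ have leading digits $a_1,\dots,a_{t-1}$, then $a_t-1 \bmod b$, and then $n-t$ fresh uniform digits. For $t>n$, let $D_t$ have digits $a_1,\dots,a_n$.

For $t\le n$, the values $D_{1:t}$ determine $a_{1:t}$ and are independent of the later digits. Given them, every $D_u$ with $u>t$ is uniform among the numbers with prefix $a_{1:t}$. After time $n$ the future is determined and constant. Hence the sequence is c.i.d. If no $a_t$ is zero, then $D_1<\dots<D_n$. ∎

**Prescribed futures.** The common test point in (2) can depend on the sample in an arbitrary way.

**Lemma 4.** *Let $\mathcal Z$ be finite. For every $F:\mathcal Z^n\to\mathcal Z$ there is a c.i.d. process with $\mathbf z_t=F(\mathbf z_{1:n})$ for all $t>n$.*

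*Proof.* We define a next-step distribution $\mu_w$ for every word $w$. If $|w|\ge n$, it is the point mass at $F(w_{1:n})$. For $|w|<n$, proceed by backward induction and let $\mu_w$ be a stationary distribution of the stochastic matrix $(a,a')\mapsto\mu_{wa}(a')$. Then $\mu_w=\sum_a\mu_w(a)\mu_{wa}$ for every $w$. This is the martingale property of the process generated by these distributions. ∎

**Example.** *Take three classifiers. Let exactly $h_1,h_2$ err on a point $u$, and exactly $h_1,h_3$ on a point $u'$. Draw $\mathbf z_1$ uniformly from $\{u,u'\}$, and let all later observations equal the other point. This process is c.i.d. After one observation the empirical risk minimizer has conditional risk 1, while another classifier has risk 0.*

## 7 Conclusion

For binary classification, the martingale property gives a uniform rate exactly when the Littlestone dimension is finite, and for large $n$ this rate is $(V/n)^{1/3}$. We have not determined the smallest possible $n_0(L)$. It also remains open whether the VC rate holds for all $\mathcal H$-martingales, and whether it can be attained with mixtures of hypotheses from the class.

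## References

N. Alon, O. Ben-Eliezer, Y. Dagan, S. Moran, M. Naor, and E. Yogev. Adversarial laws of large numbers and optimal regret in online classification. *STOC*, 2021.

M. Battiston and L. Cappello. Limit theorems for almost conditionally identically distributed random variables. arXiv:2611.28967, 2026.

S. Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.

P. Berti, L. Pratelli, and P. Rigo. Limit theorems for a class of identically distributed random variables. *Annals of Probability*, 32, 2004.

P. Berti and P. Rigo. Asymptotic predictive inference with exchangeable data. Preprint, 2016.

O. Besbes, Y. Gur, and A. Zeevi. Non-stationary stochastic optimization. *Operations Research*, 63, 2015.

S. Bhaskar. Thicket density. *Journal of Symbolic Logic*, 86, 2021.

M. Blanchard and S. Kpotufe. Distributionally-constrained adversaries in online learning. arXiv:2506.10293, 2025.

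A. Blum and Y. Mansour. From external to internal regret. *JMLR*, 8, 2007.

N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 66, 2007.

A. P. Dawid and A. Tewari. On learnability under general stochastic processes. arXiv:2005.07605, 2020.

E. Fong, C. Holmes, and S. G. Walker. Martingale posterior distributions. *JRSS B*, 85, 2023.

P. Gaillard and S. Gerchinovitz. A chaining algorithm for online nonparametric regression. *COLT*, 2015.

D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik-Chervonenkis dimension. *J. Combin. Theory A*, 69, 1995.

O. Kallenberg. Spreading and predictable sampling in exchangeable sequences and processes. *Annals of Probability*, 16, 1988.

V. Kuznetsov and M. Mohri. Learning theory and algorithms for forecasting non-stationary time series. *NIPS*, 2015.

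J.-F. Mertens and S. Zamir. The maximal variation of a bounded martingale. *Israel J. Math.*, 27, 1977.

V. Pestov. Predictive PAC learnability: A paradigm for learning from exchangeable input data. *IEEE GrC*, 2010.

G. Pisier. Martingales with values in uniformly convex spaces. *Israel J. Math.*, 20, 1975.

A. Rakhlin, K. Sridharan, and A. Tewari. Sequential complexities and uniform martingale laws of large numbers. *Probability Theory and Related Fields*, 161, 2015.

R. Tijdeman. The chairman assignment problem. *Discrete Mathematics*, 32, 1980.

C. Wu and W. Szpankowski. Tight stochastic sequential covers for general VC classes with unknown i.i.d. features. arXiv:2611.00788, 2026.

A. Zimin and C. H. Lampert. Learning theory for conditional risk minimization. *AISTATS*, 2017.

## Supplementary material

### A Known results

Let $\mathcal F$ be a class of $\{0,1\}$-valued functions with Littlestone dimension at most $L$, where $L\ge1$, and VC dimension at most $V$, where $V\ge1$.

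**(F1)** There is an online rule with predictions in $[0,1]$ whose regret against $\mathcal F$ on every sequence of $m$ labeled examples is at most $C\sqrt{Lm}$ [Alon et al., 2021]. For $N$ hypotheses and any loss in $[0,1]$, exponential weights has regret at most $\sqrt{m\ln N}$ [Cesa-Bianchi and Lugosi, 2006].

**(F2)** If $u_1,\dots,u_K$ is adapted to a filtration $(\Sigma_k)$, then [Rakhlin et al., 2015, Alon et al., 2021]
$$
\mathbb E\sup_{f\in\mathcal F}\Big|\sum_k\big(f(u_k)-\mathbb E[f(u_k)\mid\Sigma_{k-1}]\big)\Big|\le C\sqrt{LK}.
$$

**(F3)** There are at most $(m+1)^L$ binary online rules, using only the inputs, such that for every $f\in\mathcal F$ and every input sequence of length $m$, one of the rules reproduces all values of $f$ [Ben-David et al., 2009].

**(F4)** The dual class $\{f\mapsto f(u)\}$ has Littlestone dimension $O_L(1)$ [Bhaskar, 2021].

**(F5)** Under any empirical distribution, $\mathcal F$ has a $\delta$-net for the probability of disagreement of size at most $e(V+1)(2e/\delta)^V$ [Haussler, 1995].

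The loss class of $\mathcal H$ has Littlestone dimension $L$. The disagreement class $\{\mathbb I[h\ne h']:h,h'\in\mathcal H\}$ has Littlestone dimension $O_L(1)$. Indeed, by (F3) a tree of depth $T$ that it shatters must satisfy $2^T\le(T+1)^{2L}$.

### B Proof of Lemma 2

Add the zero function to $\mathcal F$, which raises its dimension by at most one. Then the $k$-th norm in (4) is at most $A_k^++A_k^-$, where
$$
A_k^\pm=\sup_{f\in\mathcal F}\pm(\mu_{t_k}f-\mu_{t_{k-1}}f).
$$
Let $\Sigma_k=\sigma(\mathbf z_{1:t_k})$ and $\mathbf z^*=\mathbf z_{t_K+1}$. Choose a $\Sigma_k$-measurable $f_k\in\mathcal F$ attaining $A_k^+$ up to $\varepsilon$, and put $\bar f_k(z)=\mathbb E[f_k(z)\mid\Sigma_{k-1}]$. This is a $\Sigma_{k-1}$-measurable mixture of members of $\mathcal F$. The martingale property gives
$$
\mathbb E\,\mu_{t_k}f_k=\mathbb Ef_k(\mathbf z^*),\qquad
\mathbb E\,\mu_{t_{k-1}}f_k=\mathbb E\,\mu_{t_{k-1}}\bar f_k=\mathbb E\bar f_k(\mathbf z^*).
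$$
Therefore
$$
\sum_k\mathbb EA_k^+\le K\varepsilon+\mathbb E\sup_z\Big|\sum_k\big(f_k(z)-\bar f_k(z)\big)\Big|.
$$
Apply (F2) to the dual class with $u_k=f_k$. By (F4), the last term is $O_L(\sqrt K)$. The same argument applies to $A_k^-$, and letting $\varepsilon\to0$ proves (4).

For (5), write
$$
\|\hat\mu_t-\mu_t\|_{\mathcal F}\le\Big\|\hat\mu_t-\frac1m\sum_{j=1}^m\mu_{t-j}\Big\|_{\mathcal F}+\frac1m\sum_{j=1}^m\|\mu_{t-j}-\mu_t\|_{\mathcal F}.
$$
By (F2), the first term has expectation $O_L(m^{-1/2})$. For each $j$, the times $t_1-j,\,t_1,\,t_2-j,\,t_2,\dots$ are non-decreasing. So (4) bounds the sum over $k$ of the expected second terms by $O_L(\sqrt K)$. ∎

### C Proof of Theorem 1: upper bounds

The predictor $g\equiv1/2$ shows that $\mathcal E_n\le1/2$ always.

**Restarts.** Fix a block length $m$ and let $K=\lfloor n/m\rfloor$. Suppose that for each $s=im$ with $1\le i<K$, the learner satisfies
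$$
\sum_{t=s}^{s+m-1}\mathbb ER_t(g_t)\le m\beta_s+B_s.\tag{6}
$$
By Lemma 1, $\beta_t\ge\beta_{s+m}$ within this block, and the differences $\beta_s-\beta_{s+m}$ sum to at most 1. The first block and the incomplete last block cost at most $m$ each. Hence
$$
\sum_{t<n}\big(\mathbb ER_t(g_t)-\beta_t\big)\le3m+\sum_sB_s.\tag{7}
$$
To verify (6), it suffices to bound by $B_s$ the expected regret in the block against every $h\in\mathcal H$ chosen from $\mathbf z_{1:s}$. Indeed, the expected total loss of such an $h$ in the block is $m\,\mathbb ER_s(h)$, which can be made arbitrarily close to $m\beta_s$.

**Part (b).** Restart the rule of (F1) in every block, so that $B_s=C\sqrt{Lm}$. Take $m=\lceil L^{1/3}n^{2/3}\rceil$ in (7).

**Part (c): the learner.** Let $m=\lceil V^{1/3}n^{2/3}\rceil$ and $J=\lceil\frac16\log_2n\rceil$. At the start $s\ge m$ of a block, use (F5) to choose $2^{-j}$-nets $N_j\subseteq\mathcal H$ under $\hat\mu_s$, for $0\le j\le J$. Take $N_0=\{h^0\}$, and let $N_{J+1}$ be the set of rules from (F3). For $1\le j\le J+1$, define
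$$
U_j=\{a-a':a\in N_j,\ a'\in N_{j-1}\}.
$$
These functions take values in $\{-1,0,1\}$. We have $\ln|U_j|\le H_j$ for deterministic numbers $H_j=CVj$, $j\le J$, and $H_{J+1}=O_L(\log n)$. Put $\lambda_j=\sqrt{2^jH_j/m}$. For $n\ge n_0(L)$, all $\lambda_j$ are at most $1/2$.

Each $u\in U_j$ has a weight, initially 1. Let $\bar u_{j,t}$ be the weighted mean of $U_j$ at time $t$, and let
$$
f_t=h^0+\sum_{j=1}^{J+1}\bar u_{j,t}.
$$
The predictor $g_t$ is $f_t$ clipped to $[0,1]$. After observing $\mathbf z_{t+1}$, set $\sigma_t=\operatorname{sign}(f_t(\mathbf x_{t+1})-\mathbf y_{t+1})$ and multiply the weight of each $u\in U_j$ by $1-\lambda_j\sigma_tu(\mathbf x_{t+1})$.

**Part (c): regret in a block.** Below, sums over $t$ run through the block, and functions are evaluated at $\mathbf x_{t+1}$. The final total weight of $U_j$ is at most $|U_j|\exp(-\lambda_j\sum_t\sigma_t\bar u_{j,t})$. Since $\ln(1-a)\ge-a-a^2$ for $|a|\le1/2$, the final weight of $u$ is at least $\exp(-\lambda_j\sum_t\sigma_tu-\lambda_j^2\sum_tu^2)$. Thus, on every realization and for every $u\in U_j$,
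$$
\sum_t\sigma_t(\bar u_{j,t}-u)\le\frac{H_j}{\lambda_j}+\lambda_j\sum_tu^2.\tag{8}
$$

Let $h\in\mathcal H$ be chosen from $\mathbf z_{1:s}$. For $j\le J$, let $a_j$ be its nearest element of $N_j$. Let $a_{J+1}$ be a rule that reproduces $h$ in the block. With $u_j=a_j-a_{j-1}$, we have $h=h^0+\sum_ju_j$ on the inputs of the block. Clipping does not increase the absolute loss, so by convexity
$$
\ell(g_t,\mathbf z_{t+1})-\ell(h,\mathbf z_{t+1})\le\sigma_t(f_t-h)=\sum_j\sigma_t(\bar u_{j,t}-u_j).\tag{9}
$$

Let $\eta_s=\mathbb E\|\hat\mu_s-\mu_s\|_{\mathcal F}$, where $\mathcal F$ is the disagreement class. For $j\le J$, both $a_j$ and $h$ are determined at time $s$. The c.i.d. property therefore gives
$$
\mathbb P[a_j(\mathbf x_{t+1})\ne h(\mathbf x_{t+1})]=\mathbb E\,\mu_s(a_j\ne h)\le2^{-j}+\eta_s.
$$
Since $a_{J+1}$ agrees with $h$ in the block, it follows that $\mathbb E\sum_tu_j^2\le m(3\cdot2^{-j}+2\eta_s)$ for all $j\le J+1$. By (8) and (9), inequality (6) holds with
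$$
\begin{aligned}
B_s&=4\sum_j\sqrt{mH_j2^{-j}}+2\eta_s\sum_j\sqrt{mH_j2^j}\\
&\le C\sqrt{Vm}+O_L\Big(\sqrt{m\log n}\,\big(n^{-1/12}+\eta_sn^{1/12}\big)\Big).
\end{aligned}
$$
By (5), $\sum_s\eta_s=O_L(K/\sqrt m+\sqrt K)=K\cdot O_L(n^{-1/6})$. Now (7) yields
$$
\mathcal E_n\le\frac{3m}n+\frac{C\sqrt V+O_L(n^{-1/12}\sqrt{\log n})}{\sqrt m},
$$
which is at most $C(V/n)^{1/3}$ for $n\ge n_0(L)$. ∎

### D Proof of Theorem 1: lower bounds

In each construction we average over hidden parameters. Every fixed value of the parameters defines a c.i.d. process, so some fixed value attains the average.

**Part (a).** Let $L\ge b^n$, and take a shattered tree of depth $b^n$. The hidden parameter is a uniformly random path. Draw $(D_t)$ from Lemma 3, independently of the path. Let $\mathbf x_t$ be the node of the path at depth $D_t$, and let $\mathbf y_t$ be the label that the path takes there.

For a fixed path, $\mathbf z_t$ is a fixed function of $D_t$, so the process is c.i.d. A hypothesis consistent with the path has risk zero.

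Condition on a sequence with $D_1<\dots<D_n$. For $t\le n$, both $\mathbf z_{1:t-1}$ and $\mathbf x_t$ depend only on the choices of the path at depths less than $D_t$. The label $\mathbf y_t$ is then an independent fair bit, and every learner has expected loss $1/2$. Hence $\mathcal E_n\ge\frac12(1-n/b)$. If $L=\infty$, let $b\to\infty$.

**A single input.** For the remaining bound, write the labels as $\pm1$ and let $\theta$ be the conditional mean of the next label. Fix an integer $K\ge1$, and put $\gamma=1/(4K)$ and $w=2K^2$. The hidden parameters are independent uniform signs $s_1,s_2,\dots$. Round $k$ starts with $\theta=0$ and has three phases.

1. Observe one label $y$. Set $\sigma=s_ky$ and $\theta=\sigma\gamma$.
2. Keep $\theta$ fixed for $w$ labels.
3. After each further label equal to $\sigma$, replace $|\theta|$ by $2|\theta|/(1+|\theta|)$. At the first label equal to $-\sigma$, set $\theta=0$ and start the next round.

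For fixed signs, $\theta$ is a function of the observed labels. It is a martingale: this is clear in phases 1 and 2, and in phase 3 the label $\sigma$ has probability $(1+|\theta|)/2$.

By induction, phase 3 lasts more than $j$ steps with probability $\gamma+(1-\gamma)2^{-j}$. So the probability that one of the first $K$ rounds never ends is at most $K\gamma=1/4$. The finite third phases of these rounds have expected total length at most $2K$. By Markov's inequality, with probability at least $1/2$ the first $K$ rounds all end within $K(w+1)+8K\le11K^3$ steps.

For $k\le K$, let $G_k$ be the event that round $k$ starts early enough for its second phase to end by step $11K^3$. It has probability at least $1/2$ and is determined at the start of the round.

Condition on all labels up to the end of phase 1 and on $s_1,\dots,s_{k-1}$. Then $\sigma$ is uniform. The two possible laws of phase 2 have relative entropy at most $4w\gamma^2=1/2$, so their total variation distance is at most $1/2$. Each prediction in this phase therefore differs from $\sigma$ with probability at least $1/4$, at excess cost $\gamma$. The excess is non-negative at all other steps. The expected total excess over $11K^3$ steps is thus at least
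$$
K\cdot\frac12\cdot\frac{w\gamma}4=\frac{K^2}{16}.
$$

**Parts (b) and (c).** Let $n\ge11V$ and $K=\lfloor(n/(11V))^{1/3}\rfloor$. Draw the inputs independently and uniformly from a shattered set of size $V$. Give each input its own independent copy of the label process, which advances only when that input occurs. All conditional means are martingales, so the process is c.i.d.

By shattering, the best hypothesis predicts optimally at each input. The expected excess risk at time $t$ is therefore the expected excess at $\mathbf x_{t+1}$. Revealing the whole input sequence and the other copies does not affect the single-input argument.

A binomial median is at least the integer part of the mean. So each input occurs at least $11K^3$ times with probability at least $1/2$, and
$$
\mathcal E_n\ge\frac{VK^2}{32n}\ge c\,(V/n)^{1/3}.
$$

For $n<11V$, use the same inputs with fixed, uniformly random labels. The expected excess at time $t$ is at least $\frac12(1-1/V)^t$. Its average is at least $\frac V{2n}(1-e^{-n/V})\ge c$. ∎

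### E Proofs of Theorem 2 and Corollary 1

**Lower bound.** Clearly $\mathcal E_n^{\rm det}\ge\mathcal E_n^{\rm mix}$. Fix a deterministic learner with outputs $h_0,\dots,h_{n-1}$, and a mixture $q$ attaining $\kappa_n$. Let $F(\mathbf z_{1:n})$ be a maximizer of
$$
z\mapsto\frac1n\sum_{t<n}\ell(h_t,z)-\ell(q,z).
$$
The maximum is at least $\kappa_n$ for every sample. Take the process of Lemma 4. Since $\inf_hR_t(h)\le R_t(q)$, identity (2) bounds the average excess risk from below by
$$
\mathbb E\Big[\frac1n\sum_{t<n}\ell(h_t,\mathbf z_{n+1})-\ell(q,\mathbf z_{n+1})\Big]\ge\kappa_n.
$$

**First upper bound.** Let a learner output mixtures $q_t\in\mathbb R^N$, and let $e_h$ denote the unit vector of $h$. Choose $h_t$ as a largest coordinate of $\sum_{s\le t}q_s-\sum_{s<t}e_{h_s}$. The coordinates of this vector sum to 1, so the chosen one is positive. By induction, every coordinate of $\sum_{s\le t}(e_{h_s}-q_s)$ stays below 1. Hence
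$$
\sum_{t<n}\big(\ell(h_t,z)-\ell(q_t,z)\big)\le N\quad\text{for every }z,
$$
and (2) gives $\mathcal E_n^{\rm det}\le\mathcal E_n^{\rm mix}+N/n$.

**Second upper bound.** In each block of length $m$, simulate a mixture learner whose worst-case average excess is at most $\mathcal E_m^{\rm mix}+\varepsilon$. Given the observations before the block, the remaining process is again c.i.d. In the block starting at $s$, the simulated outputs therefore satisfy
$$
\sum_t\mathbb ER_t(q_t)\le m(\beta_s+\mathcal E_m^{\rm mix}+\varepsilon).
$$
Sparsify their average as in Definition 3, and play the resulting $m$ hypotheses in the next block. By Lemma 1, all these risks can be evaluated at $\mathbf z_{n+1}$. The total expected risk in the next block is thus at most $m(\beta_s+\mathcal E_m^{\rm mix}+\kappa_m+\varepsilon)$.

The total expected optimal risk there is at least $m\beta_{s+2m}$. The differences $\beta_s-\beta_{s+2m}$ sum to at most 2, and the first and the incomplete last block cost at most $2m$ together.

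Both $\mathcal E_m^{\rm mix}$ and $\kappa_m$ are non-negative. For the latter, take $q$ concentrated on a minimizer of $\sum_z\ell(h,z)$. Summing over blocks and letting $\varepsilon\to0$ proves the bound. ∎

**Corollary 1.** Use exponential weights in (7), with $m=\lceil(\ln N)^{1/3}n^{2/3}\rceil$. This gives the bound on $\mathcal E_n^{\rm mix}$, and Theorem 2 then gives the bound on $\mathcal E_n^{\rm det}$.

The coordinate class has $V=\lfloor\log_2N\rfloor$, so Theorem 1(b) supplies the first lower bound. Every vector in $\{0,1\}^N$ occurs as a loss vector of this class. The maximum over $z$ in Definition 3 is therefore the total variation distance between $q$ and the empirical distribution of the list. Uniform $q$ gives $\kappa_n\ge1-n/N$.

Finally, let $j=\min\{N-1,2n\}$. Let $q$ give mass $1/(2n)$ to each of the first $j$ hypotheses, and the rest to the last one. Each of these $j$ masses is at distance at least $1/(2n)$ from every multiple of $1/n$. Hence $\kappa_n\ge j/(4n)\ge c\min\{1,N/n\}$. ∎

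### F Proof of Theorem 3

**(a)** Suppose that $\mathbb E\,d_{s,t}\ge\varepsilon$ for pairs $s<t$ with $s$ arbitrarily large. Choosing $K$ such pairs one after another, (4) gives $K\varepsilon=O_L(\sqrt K)$, which fails for large $K$. So $R_t$ is Cauchy in probability for the supremum norm, and therefore converges in that sense.

**(b)** Let $m=\lceil\sqrt n\rceil$. Split the times $m\le t<n$ into $m$ residue classes, each of size at most $m$, and apply (5) to the loss class on each. The total is $O_L(m\sqrt m)$. The first $m$ steps contribute at most $m$. Division by $n$ gives (3).

**(c)** Fix $h\in\mathcal H$ and a single input. The label is determined by the loss $\ell_t=\ell(h,\mathbf z_t)$, whose conditional mean is $p_{t-1}=R_{t-1}(h)$. Let $M=\lceil n^{1/4}\rceil$, $\Delta=1/(16M)$ and $p_0=1/2$. At times $t=kM^2+1$, $k\ge0$, provided that $p_{t-1}\in[1/4,3/4]$, set
$$
p_t=p_{t-1}+s_k\Delta(\ell_t-p_{t-1}),
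$$
where the $s_k$ are hidden independent uniform signs. Otherwise keep $p_t=p_{t-1}$. For fixed signs this is a martingale with values in $[1/8,7/8]$, so the process is c.i.d.

There are at most $M^2$ updates before time $n$, so the variance of $p_t$ is at most $M^2\Delta^2/4=1/1024$. Once $p_t$ leaves $[1/4,3/4]$ it stays constant. By Chebyshev's inequality, this happens before time $n$ with probability at most $1/64$.

Fix $1\le t<n$, and suppose that the last scheduled update up to time $t$ took place. Condition on the earlier signs and on all observations up to and including that update. Then $p_t$ takes two equally likely values, at a distance between $\Delta/2$ and $3\Delta/2$. Fewer than $M^2$ observations have been drawn since, so the relative entropy between their two possible laws is at most
$$
M^2\cdot\frac{(3\Delta/2)^2}{7/64}<\frac18.
$$
Their total variation distance is thus at most $1/4$. Any estimate of $p_t$ has conditional expected error at least $\frac\Delta4\cdot\frac34$. Averaging over the past, the signs and $t$ proves the claim. ∎
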